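# Refuting $f$-DP Without Finding a Violating Pair in a Black-Box Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box auditors for $f$-differential privacy usually select two neighboring databases and then test that pair. We study how much this division of labor can lose. To every symmetric trade-off curve $f$ we attach a curve $f^\flat\le f$. If a claim $g$ exceeds $f^\flat$ anywhere, we construct mechanisms on which $n$ runs refute $g$, while finding a pair that violates $f$ takes $e^{\Omega(n)}$ queries. This holds even if each query returns an exact output distribution.

For auditors that vary a single record, the threshold is exact. If $g\le f^\flat$ and the privacy profile of $g$ converges at a polynomial rate, then polynomially many repetitions of any successful auditor visit a pair that violates $f$. Among nontrivial curves, $f^\flat=f$ holds precisely for pure DP.

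Auditors that vary many records can gain more. Using known zero-knowledge proofs of proximity, we construct, for any $0<\mu<\mu'$, scalar Gaussian mechanisms on $r$ records for which $\mathrm{poly}(r)$ runs refute $\mu'$-GDP, while finding a pair that violates $\mu$-GDP takes superpolynomially many queries. Our examples are purpose-built, and we count runs rather than computation.

## 1 Introduction

A mechanism is $f$-differentially private ($f$-DP) if no test can distinguish its outputs on neighboring databases with error rates below the curve $f$ [2]. Implementations can fail to meet their stated curve, so it is useful to check such claims by running the mechanism.

Askin et al. [1] give a general-purpose estimator and auditor for this problem. They divide it into two parts: (1) selecting neighbors $D,D'$, and (2) studying the trade-off curve of that pair. They solve part (2) and leave part (1) to heuristics developed for standard DP [3, 4]. Later work strengthens part (2) in several directions [5, 6, 7].

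The division looks harmless, since a mechanism violates $f$-DP exactly when some pair does. A faulty database can of course be hidden among exponentially many correct ones. But such a fault is invisible to every auditor, so it gives no reason to change the design. The design loses something only if some violations can be *proved* from few runs and yet cannot be *located*. This suggests two objectives:

- **Hiding:** Construct mechanisms whose privacy claim is easy to refute, although every pair that can be found looks private.
- **Recovery:** Determine when a refutation can always be converted into a violating pair.

### Contributions

We use two curves: $f$ is satisfied by the pairs that can be found, and $g$ is the claim being refuted. We introduce the *rematched curve* $f^\flat$ and prove the following.

1. If $g\not\le f^\flat$, refuting $g$ can take $O(k)$ runs while locating a violation of $f$ takes $e^{\Omega(k)}$ queries (Theorem 4.1). No improvement of part (2) removes this gap.
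2. If $g\le f^\flat$, the gap is at most polynomial for auditors that vary one record, under a tail condition on $g$ (Theorem 5.1).
3. The only nontrivial curves with $f^\flat=f$ are those of pure DP (Theorem 6.1). For other curves the loss can be substantial. All pairs that can be found may satisfy $1$-GDP while $1.63$-GDP is refuted. They may satisfy $(1,10^{-6})$-DP while $(1,10^{-3})$-DP is refuted.
4. For auditors that vary many records, the loss in the GDP parameter can be any constant factor, against searches of any polynomial budget (Theorem 4.4).

Thus, for single-record audits, searching for a pair is justified for pure DP, and this justification extends to no other nontrivial trade-off curve.

**Paper Organization.** Sec. 2 fixes the model and Sec. 3 explains the ideas. Sec. 4 treats hiding and Sec. 5 recovery. Sec. 6 evaluates $f^\flat$ for common claims. We discuss earlier work in Sec. 7 and conclude in Sec. 8. Proofs are collected in the Appendix.

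## 2 Preliminaries

### 2.1 Trade-off curves and privacy profiles

A database consists of $r$ records from a finite set $\mathcal X$, for example the finite-precision numbers in $[0,1]$. As in [1], neighbors differ by editing one record.

The trade-off curve $T(P,Q)(\alpha)$ is the least type-II error of a level-$\alpha$ test of $P$ against $Q$. All claimed curves are symmetric, which loses no generality [2]. A curve is *nontrivial* if it is neither $0$ nor $1-\alpha$. Throughout, $f$ is nontrivial.

We call $P,Q$ *$f$-close* if $T(P,Q)\ge f$. A mechanism is $f$-DP if its output laws on any two neighbors are $f$-close. For $\eta\ge1$ put

$$H_\eta(Q\|P)=\sup_A\,[Q(A)-\eta P(A)]=\int(q-\eta p)_+,\qquad \delta_f(\eta)=\max_{\alpha\in[0,1]}\,[1-f(\alpha)-\eta\alpha].$$

The *profile* $\delta_f$ is non-increasing and $1$-Lipschitz. We call $\delta_f(1)$ the *advantage* of $f$. We use the following facts from [2].

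- $P,Q$ are $f$-close if and only if $H_\eta(Q\|P)$ and $H_\eta(P\|Q)$ are at most $\delta_f(\eta)$ for all $\eta\ge1$.
- Post-processing preserves closeness.
- $(\varepsilon,\delta)$-DP is equivalent to $f_{\varepsilon,\delta}$-DP, where $f_{\varepsilon,\delta}(\alpha)=\max\{0,\,1-\delta-e^\varepsilon\alpha,\,e^{-\varepsilon}(1-\delta-\alpha)\}$. *Pure DP* is the case $\delta=0$.
- $\mu$-GDP is defined by $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. The endpoints of a chain of $d$ pairs, each $G_\mu$-close, are $G_{d\mu}$-close.

A pair *violates $f$ by $\kappa$* if $H_\eta>\delta_f(\eta)+\kappa$ for some $\eta\ge1$ in one of the two directions.

### 2.2 Auditors and searches

**Definition 1 (Auditor).** An *auditor for $g$* runs a mechanism on adaptively chosen databases, with fresh randomness in each run. On every $g$-DP mechanism, it reports "Violation" with probability at most $0.05$. It *refutes $g$ on $M$* if it reports "Violation" on $M$ with probability at least $0.95$. It is *single-record* if all records but the first are held fixed.

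The false detection rate is thus controlled over all mechanisms with the given record and output spaces.

**Definition 2 (Search).** A *search with budget $B$* adaptively chooses $B$ databases and receives the exact law of $M(D)$ for each. It *finds a violation of $f$* if two of these databases are neighbors whose laws are not $f$-close.

A search may be randomized, has unlimited computing power, and knows the distribution from which $M$ was drawn. It models part (1) with part (2) supplied for free.

### 2.3 Tools

We use two standard consequences of concentration and VC theory [8].

**(T1)** Two subsets of $\mathbb Z_m^k$, each of density at least $\beta$, contain points within Hamming distance $\sqrt{2k\ln(1/\beta)}$ of each other. This follows by applying both tails of the bounded differences inequality to the distance from the first set.

**(T2)** Let $\mathcal A$ be a class of events of VC dimension $V$, and let $d_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}|P(A)-Q(A)|$. The empirical law of $O(V/\rho^2)$ samples is within $d_{\mathcal A}$-distance $\rho$ of the true law with probability at least $0.999$.

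The next result is needed only for Theorem 4.4.

**Theorem 2.1 (Zero-knowledge PCPs of proximity; Ishai and Weiss [9]).** *Let $\mathcal L\in\mathrm{NP}$, $n,q\in\mathbb N$ and $\rho,\gamma\in(0,1)$. There is a randomized prover that maps $x\in\mathcal L\cap\{0,1\}^n$ and a witness to a binary proof of length $\mathrm{poly}(n,q,1/\rho,\log(1/\gamma))$. There is also a verifier that adaptively reads $\mathrm{poly}(\log n,\log q,1/\rho,\log(1/\gamma))$ bits of $x$ and the proof. They satisfy:*

1. *Honest proofs are always accepted.*
2. *If $x$ has relative Hamming distance more than $\rho$ from $\mathcal L$, every proof is accepted with probability at most $\gamma$.*
3. *Every algorithm that reads at most $q$ bits of $x$ and the honest proof has a simulator that makes no more queries than the algorithm, all of them to $x$. For every $x\in\mathcal L\cap\{0,1\}^n$, the simulator's output is within total variation $\gamma$ of the algorithm's view.*

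## 3 Overview of Techniques

Consider a Gaussian mechanism whose statistic is a unit vector with entries $\pm1/\sqrt k$. Two unrelated vectors are at distance about $\sqrt2$, whereas opposite vectors are at distance $2$. Let the record be a sign vector, and let the mechanism multiply it by a mask. For each record, the mask is secretly selected from a public list of length $e^{\theta k}$, where $\theta$ is small.

A search cannot predict the mask of a new record, so it sees only distances near $\sqrt2$. An auditor, however, can check on a few random records that *some* mask from the list was used. This shows that the statistic covers about an $e^{-\theta k}$ fraction of the cube or more. By concentration, such a set contains two nearly opposite points. The auditor learns that a pair at distance nearly $2$ exists without learning where it is.

The same effect can occur separately at each output value. Pairs that can be found compare likelihoods in a random order, while the hidden pair compares large likelihoods with small ones. The curve $f^\flat$ records the worst outcome of this rearrangement.

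For the converse, suppose that rearranging the laws visited by an auditor does not violate $g$. Minimax duality then bounds all pairs outside a rarely visited set of records. We modify the mechanism into an exactly $g$-DP one, and the auditor cannot notice the modification.

## 4 Goal 1: Hiding Every Violating Pair

### 4.1 The rematched curve

**Definition 3 (Rematching).** Let $p_1,\dots,p_m,q_1,\dots,q_m$ be probability mass functions on a finite set $Y$, any two of which are $f$-close. Repetitions are allowed. Choose a permutation $\sigma_y$ of $[m]$ for each $y\in Y$. The laws

$$P(y,z)=\frac{p_z(y)}m,\qquad Q(y,z)=\frac{q_{\sigma_y(z)}(y)}m$$

on $Y\times[m]$ form a *rematched pair* for $f$. The curve $f^\flat$ is the largest symmetric trade-off curve for which all rematched pairs are $f^\flat$-close.

A largest curve exists because symmetric trade-off curves are closed under pointwise suprema. Swapping $P$ and $Q$ gives a rematched pair up to relabeling. Hence

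$$\delta_{f^\flat}(\eta)=\sup H_\eta(Q\|P),\tag{1}$$

with the supremum over all rematched pairs. For "$\le$", note that all these pairs are $f_{\ln\eta,\delta}$-close when $\delta$ is the supremum. The case $m=1$ shows that $f^\flat\le f$. Any further loss comes from letting the matching depend on the output $y$.

### 4.2 Masked mechanisms

**Theorem 4.1.** *Suppose that $g(\alpha)>f^\flat(\alpha)$ for some $\alpha$. There are $c,C>0$, depending only on $f$ and $g$, such that the following holds for all large $k$ and all $r\ge1$. There exist a record space of size at most $e^{Ck}$, a random mechanism $M$ with finitely many outputs, and a single-record auditor for $g$ such that:*

1. *The auditor uses at most $Ck$ runs and refutes $g$ on every realization of $M$.*
2. *Every search with budget $B$ finds a violation of $f$ with probability at most $B^2e^{-ck}$.*

Consider a two-part procedure that examines $B$ databases, including the pair it selects. Suppose it then applies a level-$\gamma$ test of $f$ to that pair, using fresh samples. Its detection probability on $M$ is at most $\gamma+B^2e^{-ck}$, however many samples the test uses.

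We isolate the construction in a lemma. Call a vector in $\mathbb Z_m^k$ *balanced* if each residue occurs at most $(1+\xi)k/m$ times.

**Lemma 4.2.** *Fix $m\ge2$, $\xi\in(0,1)$ and $\eta\ge1$. For each $k$, suppose there are laws $P_{s,c}$, indexed by $s\in\{0,1\}$ and $c\in\mathbb Z_m^k$, and a class $\mathcal A$ of VC dimension $O(k)$, such that:*

- *(a) If $c'-c$ is balanced, then $P_{s,c}$ and $P_{s',c'}$ are $f$-close for all $s,s'$.*
- *(b) If $c,c'$ differ in at most $\xi k$ positions, then $P_{1,c'}(A)-\eta P_{0,c}(A)\ge\delta_g(\eta)+\xi$ for some $A\in\mathcal A$.*

*Then conclusions 1 and 2 of Theorem 4.1 hold, with $\mathcal X=\{0,1\}\times\mathbb Z_m^k$, for a random mechanism whose output laws are among the $P_{s,c}$.*

The mechanism has public masks $w_1,\dots,w_K\in\mathbb Z_m^k$ and a secret, uniformly random map $J:\mathcal X\to[K]$. If the first record is $(s,x)$, it samples from $P_{s,\,x+w_{J(s,x)}}$. The auditor is as follows.

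> **Algorithm 1: Auditing by counting**
>
> 1. Set $\rho=\xi/(4(1+\eta))$.
> 2. For each $s\in\{0,1\}$, draw six independent uniform vectors $x\in\mathbb Z_m^k$.
> 3. For each of these twelve records $(s,x)$, run $M$ the $O(k/\rho^2)$ times required by (T2).
> 4. Report "Violation" if each empirical law is within $d_{\mathcal A}$-distance $\rho$ of $P_{s,x+w_j}$ for some $j\in[K]$.

The algorithm never compares the outputs of two databases. It also applies to Gaussian noise.

**Corollary 4.3.** *Let $f=G_\mu$ and $g=G_{\mu'}$ with $0<\mu'<\sqrt2\,\mu$. Conclusions 1 and 2 of Theorem 4.1 hold for a Gaussian mechanism $M(D)=S(D)+\mathcal N(0,I_k)$ with a random statistic $S$.*

### 4.3 Auditors that vary many records

When all records may vary, the ratio $\mu'/\mu$ can be arbitrary, even with one-dimensional output.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $0<\mu<\mu'$, let $d\ge1/\mu'$ be an integer, put $\ell=\lceil d\mu'/\mu\rceil$, and let $r\ge\max\{C,4\ell\}$. There exist a record space of size at most $2^{Cr^2}$, a random real statistic $S$, and an auditor for $G_{\mu'}$ such that, for $M(D)=S(D)+\mathcal N(0,1)$:*

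1. *The auditor uses at most $r^C+e^{C(d\mu')^2}$ runs and refutes $G_{\mu'}$ on every realization of $M$.*
2. *Every search with budget $B$ finds a violation of $G_\mu$ with probability at most $Cr^2B^2(\ell/r)^d$.*

For fixed $\mu<\mu'$, take $d=\lceil\sqrt{\ln r}\,\rceil$. The audit then costs $\mathrm{poly}(r)$ runs, while a successful search needs $r^{\Omega(\sqrt{\ln r})}$ queries. For $\mu=r^{-2/3}$ and $\mu'=r^{-1/3}$, the choice $d=\lceil r^{1/3}\rceil$ gives a polynomial audit and a search cost of $e^{\Omega(r^{1/3})}$.

## 5 Goal 2: Recovering a Violating Pair

We now show that $f^\flat$ is the right threshold for single-record auditors. We need one condition on the claim.

**Assumption 1.** There are $b,C>0$ such that $\delta_g(\eta)\le\delta_g(\infty)+C\eta^{-b}$ for all $\eta\ge1$, where $\delta_g(\infty)=\lim_{\eta\to\infty}\delta_g(\eta)$.

Gaussian, Laplace and $(\varepsilon,\delta)$-DP claims all satisfy this condition.

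**Theorem 5.1.** *Suppose that $g\le f^\flat$ and that Assumption 1 holds. There is a polynomial $N$, depending only on $f$ and $g$, with the following property. Let a single-record auditor for $g$ use at most $n$ runs and refute $g$ on $M$. Repeat it independently $N(n)$ times. With probability at least $0.9$, two of the databases it uses violate $f$ by $1/N(n)$.*

The polynomial depends on neither the record space nor the output space. The theorem solves part (1) by producing a short list that contains a noticeably violating pair. Testing the listed pairs is a matter for part (2), whose cost depends on the output laws.

## 6 The Threshold for Common Claims

Although $f^\flat$ is defined variationally, its advantage can be read off from $f$.

**Theorem 6.1.** *For every nontrivial $f$:*

1. *The advantage $\delta_{f^\flat}(1)$ is the largest $a\in[0,1]$ with $f\big(\tfrac{1-a}4\big)\le\tfrac{3-a}4$. If $a<1$, then $f^\flat\le f_{\varepsilon,0}$ for $e^\varepsilon=\tfrac{1+a}{1-a}$.*
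2. *For all $\eta\ge1$, we have $\delta_{f^\flat}(\eta)\le2\delta_f(\eta)+\sqrt{(\eta-1)\delta_f(\eta)}$.*
3. *We have $f^\flat=f$ if and only if $f$ is a pure DP curve.*

*Moreover, for $f=f_{\varepsilon,\delta}$ with $\varepsilon>0$ fixed and $\delta\to0$,*

$$\delta_{f^\flat}(e^\varepsilon)=(1+o(1))\sqrt{(e^\varepsilon-1)\,\delta}.\tag{2}$$

Taking $g=f$ in Theorems 4.1 and 5.1 gives a dichotomy for single-record auditors. A refutation of pure DP always yields a violating pair within a list of polynomial size. For every other nontrivial curve, the list may have to be exponentially long.

**Gaussian claims.** For $f=G_\mu$, the number $a$ solves

$$\Phi^{-1}\big(\tfrac{1+a}4\big)-\Phi^{-1}\big(\tfrac{1-a}4\big)=\mu.$$

Theorem 4.1 therefore applies to $g=G_{\mu'}$ whenever $\mu'<2\Phi^{-1}(\tfrac{1+a}2)$. For $\mu=1$ we get $a\approx0.586$, and this bound exceeds $1.63$. Since $\tfrac{1-a}4\le\Phi(-\mu)$, the bound is at least $2\mu-o(1)$ as $\mu\to\infty$.

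The factor $2$ is optimal for single-record auditors. Both laws of a rematched pair are $G_\mu$-close to the law $(y,z)\mapsto p_1(y)/m$, because the relevant divergences are averages of divergences within the original family. Hence $G_{2\mu}\le G_\mu^\flat$.

**Laplace claims.** The Laplace curve $T_{\rm Lap}$ with parameter $\varepsilon$ lies above $f_{\varepsilon,0}$ and equals $1-e^\varepsilon\alpha$ for $\alpha\le e^{-\varepsilon}/2$. Part 1 gives $a=\tanh(\varepsilon/2)$ and $T_{\rm Lap}^\flat\le f_{\varepsilon,0}$. Part 2 at $\eta=e^\varepsilon$ gives the reverse inequality. So $T_{\rm Lap}^\flat=f_{\varepsilon,0}$, and all the protection that the Laplace curve promises beyond pure DP can be lost.

| Claim $f$ | Quantity | Under $f$ | Under $f^\flat$ |
|---|---|---|---|
| $G_1$ | advantage | $0.383$ | $0.586$ |
| Laplace, $\varepsilon=1$ | advantage | $0.393$ | $0.462$ |
| $(0,1/2)$-DP | advantage | $1/2$ | $1$ |
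| $(1,10^{-6})$-DP | $\delta$ at $\varepsilon=1$ | $10^{-6}$ | $1.3\cdot10^{-3}$ |

*Table 1: Values of the threshold (decimals are rounded). The first two curves are benchmarks in [1].*

## 7 Related Work

Testing a fixed pair is now well developed. Kutta et al. [5] make $f$-DP auditing sequential. Shi, Wang and Ma [6] characterize finite-sample testability through the VC dimension of the optimal rejection regions. Koskela [7] certifies a whole curve without distributional assumptions. These works, like [1], address part (2), and our lower bounds allow that part to be solved perfectly. Audits with random canaries [10, 11] use many databases, but still draw their evidence from the success of an attack. Algorithm 1 draws it from counting.

The closest lower bounds show that violations are hard to *detect*. Gilbert and McMillan [12] prove such bounds for testing DP, and reduce the testing of random DP to the two-database case. Lange et al. [13] prove exponential bounds for distribution-free Lipschitz testing. In our examples detection is easy and only location is hard. We are not aware of an earlier separation of this kind for neighboring pairs, or of a threshold like $f^\flat$. There is an analogue in graph property testing, where counting can reveal cycles that are expensive to find [14].

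Several ingredients are borrowed. Choosing one representative from each translate of a code is reminiscent of the construction of Khot and Vishnoi [15]. Theorem 4.4 combines hidden pairs of anchor points, as in [13], with the proof system of [9]. Fischer and Fortnow [16] previously embedded proofs of proximity in an input to separate testing models. Our minimax argument over distributions of bounded density follows Nisan's proof of the hard-core lemma [17]. Lemma A.1 is related to conversions from approximate to pure local DP [18], but it must preserve a prescribed curve. The extremal family in Theorem 6.1(1) is Hadamard response [19].

## 8 Conclusion and Future Work

Selecting a pair and then testing it can be exponentially more expensive than auditing the mechanism as a whole. For single-record audits under Assumption 1, the curve $f^\flat$ marks exactly where this happens.

These are worst-case results. Our auditors are valid for all mechanisms, but we prove their power only on the constructed families, and Algorithm 1 scans an exponentially long list. We do not show that deployed mechanisms have hidden violations. We also do not determine the exact threshold for auditors that vary a fixed number $r\ge2$ of records.

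## A Appendix

### A.1 Proofs for Goal 1 (Hiding)

**Proof of Lemma 4.2.**

*Masks.* Put $\theta=\xi^2/m^2$, $K=\lfloor e^{\theta k}\rfloor$ and $L=\lceil2\ln m/\theta\rceil$. By Hoeffding's inequality, a uniform vector is unbalanced with probability at most $me^{-2\theta k}$.

Draw the masks independently and uniformly. The probability that some $v\in\mathbb Z_m^k$ has $L$ indices $j$ with $v+w_j$ unbalanced is at most

$$m^k\big(Kme^{-2\theta k}\big)^L\le m^{L-k}.$$

For $k>L$ we can therefore fix masks for which no such $v$ exists. Call $x+w_{J(s,x)}$ the *code* of the record $(s,x)$.

*Search.* Reveal $J$ at the first record of each queried database. This can only help the search. At a new record, $J$ is uniform given the past. The difference between the new code and any one earlier code is thus unbalanced with probability at most $L/K$.

Databases with the same first record have the same law. By (a), a violation is found with probability at most $B^2L/K$, which is at most $B^2e^{-\theta k/2}$ for large $k$.

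*Power.* By (T2), all twelve empirical laws are accurate to within $\rho$ with probability at least $0.988$. In that case Algorithm 1 reports "Violation", for every $J$.

*False detection.* Let $M$ be any $g$-DP mechanism, and write $M(s,x)$ for its law with first record $(s,x)$ and the other records fixed. Call $(s,x)$ *conforming* if $d_{\mathcal A}(M(s,x),P_{s,x+w_j})\le2\rho$ for some $j$, and assign it one such code $x+w_j$.

Suppose that more than half of all $x$ conform for both values of $s$. For fixed $s$, a code is assigned to at most $K$ records. Both sets of codes therefore have density at least $1/(2K)$.

Since $\theta\le\xi^2/4$, we have $\ln(2K)\le\xi^2k/2$ for large $k$. By (T1), some conforming $(0,x)$ and $(1,x')$ have codes within distance $\xi k$. By (b), some event $A$ satisfies

$$M(1,x')(A)-\eta M(0,x)(A)\ge\delta_g(\eta)+\xi-2\rho(1+\eta)>\delta_g(\eta).$$

This contradicts $g$-DP. So for some $s$, at most half of all $x$ conform. The algorithm then reports "Violation" with probability at most $2^{-6}+0.012<0.05$. ∎

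**Proof of Theorem 4.1.** By (1), some rematched pair has $h:=H_\eta(Q\|P)>\delta_g(\eta)$ for some $\eta\ge1$. After duplicating both lists if necessary, $m\ge2$. Identify $[m]$ with $\mathbb Z_m$ and write $a_0=P$, $a_1=Q$. Choose $\xi\in(0,1)$ with $(1-\xi)^2h\ge\delta_g(\eta)+\xi$.

Let $P_{s,c}$ put mass $\xi$ on a symbol $\bot$, and set

$$P_{s,c}(i,y,z)=\frac{1-\xi}k\,a_s(y,z+c_i),\qquad i\in[k].$$

There are $O(k)$ outputs, so we let $\mathcal A$ contain all events. For $\lambda\ge1$,

$$H_\lambda(P_{s',c'}\|P_{s,c})=\frac{1-\xi}k\sum_{i=1}^k e(c_i'-c_i),\qquad e(t):=\sum_{y,z}\big(a_{s'}(y,z+t)-\lambda a_s(y,z)\big)_+.\tag{3}$$

When we average over $t$, the indices $z$ and $z+t$ range independently over $\mathbb Z_m$. The permutations $\sigma_y$ therefore drop out. Thus $\frac1m\sum_te(t)$ is an average of $m^2$ divergences $H_\lambda$ between members of the original family, and is at most $\delta_f(\lambda)$.

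If $c'-c$ is balanced, (3) is consequently at most $(1-\xi)(1+\xi)\delta_f(\lambda)\le\delta_f(\lambda)$. The same holds in the other direction, which proves (a).

For $s=0$, $s'=1$ and $\lambda=\eta$, we have $e(0)=h$. If $c,c'$ agree in at least $(1-\xi)k$ positions, (3) is at least $(1-\xi)^2h$. This proves (b), and Lemma 4.2 applies. ∎

**Proof of Corollary 4.3.** Take $m=2$, $\eta=1$, and let $\mathcal A$ be the half-spaces of $\mathbb R^k$. Let $P_{s,c}=\mathcal N(v,I_k)$ with

$$v_i=\frac{(-1)^{s+c_i}\,\mu}{\sqrt{2(1+\xi)k}}.$$

If $c'-c$ is balanced, the two means differ in at most $(1+\xi)k/2$ coordinates, whatever $s,s'$ are. Their distance is then at most $\mu$, which proves (a).

In the situation of (b), their distance is at least $\Delta=\mu\sqrt{2(1-\xi)/(1+\xi)}$. Some half-space then has probabilities differing by at least $2\Phi(\Delta/2)-1$. For small $\xi$, this exceeds $2\Phi(\mu'/2)-1+\xi=\delta_g(1)+\xi$. ∎

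**Proof of Theorem 4.4.**

*Anchors.* Put $N=2^r$ and $\Sigma=\{0,1\}^{4r}$. Draw independent uniform positive anchors $E_1^+,\dots,E_N^+\in\Sigma^r$ and a uniform permutation $\sigma$ of $[N]$. For each $j$, obtain the negative anchor $E^-_{\sigma(j)}$ from $E_j^+$ by redrawing the symbols in a uniform $d$-subset $I_j\subseteq[r]$. We call these two anchors *partners*. The joint law of two partners and their set $I_j$ is symmetric in the partners.

Given a database $D$, let $E$ be a nearest anchor in Hamming distance, with a fixed rule for ties. Define

$$S_0(D)=\pm\mu\,\big(\ell-\operatorname{dist}(D,E)\big)_+,$$

using the sign of $E$. All symbols outside $\Sigma$ are treated as a single symbol $*$.

We condition on no positive anchor being equal to a negative one. This fails with probability at most $N^22^{-4r}$, so conditioning at most doubles the probabilities bounded below. Now $S_0(E_j^\pm)=\pm\mu\ell$.

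*The stored proof.* Form a string $x$ of length $2^{25r^2+d}$; this length determines $r$ and $d$. Its first half holds as many whole copies of the anchor list as fit. Its second half holds the table of $S_0/\mu$ on $(\Sigma\cup\{*\})^r$, with $r$ bits per entry. Unused positions are padding.

Let $\mathcal L$ consist of the strings whose copies are identical and list anchors admitting a perfect matching, from positive to negative, at distances at most $d$. The second half is unconstrained. Then $\mathcal L\in\mathrm P$ and $x\in\mathcal L$. Apply Theorem 2.1 with $\rho=1/(320r^2)$, $\gamma=2^{-r}$ and query bound $r2^r$.

The record space is $\Sigma$ together with one address symbol for each bit of $x$ and of the proof. For an address $a$, let $S(a,\dots,a)$ be $\mu$ times the addressed bit. Elsewhere let $S=S_0$. Since $S_0$ vanishes on these storage databases and their neighbors, a neighboring pair violates $G_\mu$ only if its values of $S_0$ differ by more than $\mu$.

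*The auditor.* To read a stored bit, the auditor compares the mean of $O(r/\mu^2)$ runs with $\mu/2$ and remembers the result. On our mechanism this errs with probability at most $2^{-r}$. Note that $1/\mu\le\ell\le r$.

The auditor first runs the verifier of Theorem 2.1. It then reads ten uniformly random anchor entries from the copies. For each, it estimates the probability that the output on that anchor has the wrong sign, counting $0$ as negative.

Put $v=d\mu'\ge1$. The gap between $\Phi(-v)$ and $\Phi(-v/2)$ is at least $\Phi'(v)/2$. Hence $O(e^{v^2})$ runs estimate all ten probabilities to less than half this gap, except with probability $0.01$. The auditor reports "Violation" if the verifier accepts and all estimates lie below the midpoint of the gap. On our mechanism the wrong-sign probability is $\Phi(-\mu\ell)\le\Phi(-v)$, so it does so with probability at least $0.95$.

Now consider any $\mu'$-GDP mechanism. We may imagine that all stored bits are decoded in advance, and condition on them. If the decoded $x$ is $\rho$-far from $\mathcal L$, the verifier accepts with probability at most $2^{-r}$.

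Otherwise $x$ is $\rho$-close to some $x'\in\mathcal L$. Each anchor entry has $4r^2$ bits, and the entries fill at least a quarter of the string. So $x$ and $x'$ differ in at most a $16r^2\rho=1/20$ fraction of entries.

Matched anchors of $x'$ have $G_v$-close laws, so at least one of the two has wrong-sign probability at least $\Phi(-v/2)$. Thus at least $45\%$ of the entries of $x$ have this property. The auditor reports "Violation" with probability at most $0.55^{10}+0.01<0.05$.

*Removing the proof from a search.* Since $(r/\ell)^d\le\binom rd\le2^r$, we may assume $B\le2^{r/2}$. A search can be carried out by reading at most $Br$ bits of $x$ and the proof. Replace it by its simulator, and then query $S_0$ at the $B$ databases in the simulated view. This changes the success probability by at most $2^{-r}$.

It therefore suffices to consider a deterministic algorithm with $q\le2Br\le N$ queries, each asking for an anchor or a value of $S_0$.

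*An ideal experiment.* Answer each new anchor request with an independent uniform string. Answer value queries using only the anchors requested so far. When the algorithm has finished, draw $\sigma$. If no two requested anchors are partners, complete the instance by drawing the sets $I_j$, the partners of requested anchors, and all remaining anchors. There are three bad events.

1. Two requested anchors are partners. This has probability at most $q^2/N$.
2. A freshly drawn symbol has already occurred in a query or an anchor. This has probability at most $2Nr\cdot(2N+q)r\cdot2^{-4r}\le6r^22^{-2r}$.
3. A queried database is at distance less than $\ell$ from a requested anchor and disagrees with it throughout the corresponding $I_j$. This has probability at most $q^2(\ell/r)^d$.

Suppose none occurs. Each queried $D$ is then at distance $r$ from all anchors except those previously requested and their partners. For a requested anchor $E$ with partner $E'$,

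$$\operatorname{dist}(D,E')=\operatorname{dist}(D,E)+|\{i\in I_j:D_i=E_i\}|.$$

The last term is positive if $\operatorname{dist}(D,E)<\ell$. So the ideal answers are the true answers for the completed instance.

These answers also agree with the function $\sum_E\pm\mu(\ell-\operatorname{dist}(\cdot,E))_+$, summed over all requested anchors. Those anchors are at mutual distance $r>2\ell$, so this function changes by at most $\mu$ between neighbors. No violation is found.

Finally, each instance obtained without a bad event determines its transcript. By the symmetry between partners, it has the same probability in the ideal experiment as in the original, unconditioned construction. The success probability is therefore at most the sum of the three bounds above. Since $2^{-r}\le(\ell/r)^d$, conclusion 2 follows. ∎

### A.2 Proofs for Goal 2 (Recovery)

All families below are finite, and densities refer to a common finite dominating measure. The first lemma turns approximate privacy into exact privacy.

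**Lemma A.1 (Repair).** *Let $g$ be a symmetric trade-off curve other than $1-\alpha$. There is $C_g$ such that the following holds for $0<\tau\le\zeta\le1/C_g$. Put $R=\sup\{\eta\ge1:\delta_g(\eta)\ge\tau\}$. Suppose no pair in a family of densities violates $g$ by $\tau^2$. If $R<\infty$, suppose also that one function $u\ge0$ satisfies*

$$\int(p-u)_+\le\zeta,\qquad\int(u-Rp)_+\le\zeta$$

*for all members $p$. Then changing each member by at most $C_g\zeta$ in total variation makes the family pairwise $g$-close.*

**Proof.** Fix $\eta_0>1$ with $\delta_g(\eta_0)>0$. Choose $A>1$ with

$$A+1\le\eta_0(A-1),\qquad(A-1)\delta_g(\eta_0)\ge2,$$

and take $C_g=A+1$. Then $\tau<\delta_g(\eta_0)$, so $R\ge\eta_0$.

Let $p'$ be $p$ clipped to the interval $[u/R,u]$, or let $p'=p$ if $R=\infty$. Its mass lies in $[1-\zeta,1+\zeta]$.

Wherever $q'>p'$, we have $q'\le q$ and $p'\ge p$. Hence $(q'-\eta p')_+\le(q-\eta p)_+$ for $\eta\ge1$. The left side vanishes for $\eta\ge R$, and $\tau^2\le\zeta\delta_g(\eta)$ for $\eta<R$. Thus, for all $\eta\ge1$,

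$$\int(q'-\eta p')_+\le(1+\zeta)\delta_g(\eta).$$

Multiply each $p'$ by $1-A\zeta$ and put the missing mass on a new symbol $\bot$. That mass lies in $[(A-1)\zeta,(A+1)\zeta]$. So $\bot$ contributes at most $2\zeta$ to $H_\eta$, and nothing if $\eta\ge\eta_0$. The other outputs contribute at most $(1-(A-1)\zeta)\delta_g(\eta)$. By the choice of $A$, the total is at most $\delta_g(\eta)$ for every $\eta\ge1$.

Finally, map $\bot$ to any fixed output, which is a post-processing. The old and new laws share mass at least $(1-A\zeta)(1-\zeta)\ge1-C_g\zeta$. ∎

Next we give a dual description of rematching. Let $p_x$ be the output density for first record $x$. For distributions $\nu_0,\nu_1$ on records, define

$$F_1(y,s)=\nu_1\{x:p_x(y)>s\},\qquad F_0(y,s)=\nu_0\{x:\eta p_x(y)\le s\},$$

$$\Psi_\eta(\nu_0,\nu_1)=\int\!\!\int_0^\infty\min\{F_0,F_1\}\,ds\,dy.$$

**Lemma A.2.**

1. *With the minimum taken over integrable $u\ge0$,*
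$$\Psi_\eta(\nu_0,\nu_1)=\min_u\Big[\mathbb E_{\nu_1}\!\int(p_x-u)_++\mathbb E_{\nu_0}\!\int(u-\eta p_x)_+\Big].$$
2. *Let $\hat\nu_0,\hat\nu_1$ be the empirical laws of independent samples of size $m$ from $\nu_0,\nu_1$. Then*
$$\mathbb E\,|\Psi_\eta(\hat\nu_0,\hat\nu_1)-\Psi_\eta(\nu_0,\nu_1)|\le2(1+\eta)/\sqrt m.$$
3. *Let $\hat\nu_0,\hat\nu_1$ be the empirical laws of any two lists of $m$ records. Suppose no pair among these $2m$ records violates $f$ by $\kappa^2$, where $0<4m\kappa\le1/C_f$. Then*
$$\Psi_\eta(\hat\nu_0,\hat\nu_1)\le\delta_{f^\flat}(\eta)+4C_fm\kappa(1+\eta).$$

**Proof.** *Part 1.* At a fixed $y$, the objective equals $\int_u^\infty F_1\,ds+\int_0^uF_0\,ds$. In $s$, the function $F_1$ is non-increasing and $F_0$ is non-decreasing. The minimum is therefore $\int\min\{F_0,F_1\}\,ds$. It is attained at $u(y)=\inf\{s:F_0\ge F_1\}\le\max_xp_x(y)$.

*Part 2.* Put $W=F_1+1-F_0$. Then $\iint F_1=1$ and $\iint W=1+\eta$, and

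$$\Psi_\eta=1-\iint(W-1)_+.$$

The empirical version $\hat W$ is unbiased and has variance at most $W/m$. We claim that

$$\mathbb E\,|(\hat W-1)_+-(W-1)_+|\le2W/\sqrt m.$$

If $W\ge1/4$, the left side is at most $\sqrt{W/m}$, which suffices. If $W<1/4$, use $(\hat W-1)_+\le(\hat W-W)^2/(4(1-W))$ to bound it by $W/(3m)$. Integrating proves part 2.

*Part 3.* Denote the listed densities by $p_z$ and $q_z$. We have

$$(q-\eta p)_+=\int_0^\infty\mathbf 1\{\eta p\le s<q\}\,ds.$$

Under any matching at $y$, the fraction of matched pairs with $\eta p\le s<q$ is at most $\min\{F_0,F_1\}$. Sorting the two lists in opposite orders attains this bound for all $s$ at once. Hence

$$\Psi_\eta(\hat\nu_0,\hat\nu_1)=\frac1m\int\max_\sigma\sum_z\big(q_{\sigma(z)}(y)-\eta p_z(y)\big)_+\,dy.\tag{4}$$

Moving each law by at most $t$ in total variation changes (4) by at most $(1+\eta)t$.

If the laws are pairwise $f$-close, (4) is at most $\delta_{f^\flat}(\eta)$. For finite outputs this is (1). In general, average the densities over the cells of a finite partition. This preserves closeness and approximates them arbitrarily well in $L^1$.

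It remains to apply Lemma A.1 to $f$, with $\tau=\kappa$ and $\zeta=4m\kappa$. If $R<\infty$, then $\delta_f(R)=\kappa$. Let $u$ be $R$ times the pointwise minimum of the $2m$ densities. For each member $p$, we have $(u-Rp)_+=0$ and $\int(p-u)_+\le2m(\kappa+\kappa^2)\le\zeta$, as required. ∎

**Proof of Theorem 5.1.** We may assume that the auditor makes exactly $n$ runs. Let $\pi$ be the law of the first record in a uniformly chosen run, when the auditor is applied to $M$. Each repetition of the auditor supplies an independent draw from $\pi$.

*Parameters.* Since $g\le f^\flat\le f$, Lemma A.1 applies to $g$. Put $\tau=c/n$, where $0<c\le1/(20C_g)$. If $\delta_g(\infty)>0$, also require $c<\delta_g(\infty)$, so that the number $R$ of that lemma is infinite.

Let $\Gamma$ be the grid of spacing $\tau^2/2$ that starts at $1$ and ends at the first grid point $\eta_*$ with $\delta_g(\eta_*)\le\delta_g(\infty)+\tau^2/2$. If $R<\infty$, then $R\le\eta_*$, and we add $R$ to $\Gamma$. By Assumption 1, both $\eta_*$ and $|\Gamma|$ are polynomial in $n$. For every $\eta\ge1$ there is $\eta'\in\Gamma$ with

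$$\eta'\le\eta,\qquad\delta_g(\eta')\le\delta_g(\eta)+\tau^2/2.\tag{5}$$

Put $t=1/(20n|\Gamma|)$, and let $\mathcal V$ be the polytope of distributions $\nu$ with $\nu\le\pi/t$.

*Step 1: There are $\eta\in\Gamma$ and $\nu_0,\nu_1\in\mathcal V$ with*

$$\Psi_\eta(\nu_0,\nu_1)>\delta_g(\eta)+\tau^2/4.\tag{6}$$

Suppose otherwise. The objective in Lemma A.2(1) is convex and $L^1$-continuous in $u$, and linear on the compact set $\mathcal V^2$. By Sion's minimax theorem, each $\eta\in\Gamma$ has a function $u_\eta$ such that

$$\underbrace{\max_{\nu\in\mathcal V}\mathbb E_\nu\!\int(p_x-u_\eta)_+}_{a_\eta}+\underbrace{\max_{\nu\in\mathcal V}\mathbb E_\nu\!\int(u_\eta-\eta p_x)_+}_{b_\eta}\le\delta_g(\eta)+\frac{\tau^2}2.$$

Call $x$ *good* if, for all $\eta\in\Gamma$, its two integrals are at most $a_\eta$ and $b_\eta$ respectively. Each of these $2|\Gamma|$ conditions fails with $\pi$-probability less than $t$. Otherwise, conditioning $\pi$ on its failure would give a member of $\mathcal V$ that exceeds the maximum. So the records that are not good have mass at most $1/(10n)$.

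For good $x,x'$ and $\eta\in\Gamma$,

$$H_\eta(p_{x'}\|p_x)\le\int(p_{x'}-u_\eta)_++\int(u_\eta-\eta p_x)_+\le\delta_g(\eta)+\tau^2/2.$$

Since $H_\eta$ is non-increasing in $\eta$, (5) shows that no good pair violates $g$ by $\tau^2$. If $R<\infty$, we also have $a_R,b_R\le2\tau$.

Apply Lemma A.1 to the good records with $\zeta=2\tau$. Assign to every other record the repaired law of one fixed good record. This defines a $g$-DP mechanism $\tilde M$ that depends only on the first record.

Couple the audits of $M$ and $\tilde M$ until their outputs first differ. The audit of $M$ uses a record that is not good with probability at most $n\cdot1/(10n)=0.1$. A first difference occurs at a good record with probability at most $2nC_g\tau\le0.1$. So the auditor reports "Violation" on $\tilde M$ with probability at least $0.75$. This contradicts Definition 1 and proves (6).

*Step 2: Sampling.* Put $m=\lceil(320(1+\eta_*)/\tau^2)^2\rceil$, and take two groups of $\lceil40m/t\rceil$ draws from $\pi$.

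For the analysis only, retain a draw $x$ from group $i\in\{0,1\}$ with probability $t\nu_i(x)/\pi(x)$. Retained draws are independent with law $\nu_i$, and the expected waiting time for $m$ of them is $m/t$. By Markov's inequality, both groups supply $m$ draws, except with probability $0.05$.

By Lemma A.2(2) and Markov's inequality, the empirical value of $\Psi_\eta$ is within $\tau^2/8$ of the value in (6), except with probability $0.05$. Thus, with probability at least $0.9$, the visited records include two lists with

$$\Psi_\eta(\hat\nu_0,\hat\nu_1)>\delta_g(\eta)+\tau^2/8\ge\delta_{f^\flat}(\eta)+\tau^2/8.$$

Put $\kappa=\tau^2/(32C_fm(1+\eta_*))$. By Lemma A.2(3), two of these records violate $f$ by $\kappa^2$. Both $m/t$ and $\kappa^{-2}$ are polynomial in $n$. ∎

### A.3 Proof of Theorem 6.1

**Part 1, upper bound.** Take a rematched pair and pool its $2m$ underlying laws. At each $y$, let $U(y)$ and $L(y)$ be the averages of the $m$ largest and the $m$ smallest values. Since $\sum_y(U+L)=2$, we can write $\sum_yU=1+a'$ and $\sum_yL=1-a'$ with $a'\in[0,1]$. Then

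$$H_1(Q\|P)=\frac1{2m}\sum_{y,z}|q_{\sigma_y(z)}(y)-p_z(y)|\le\frac12\sum_y(U-L)=a'.$$

For each ordered pair $(i,j)$ of pooled laws, test $i$ against $j$ by rejecting at those $y$ where $i$ is in the lower half and $j$ is in the upper half. Averaged over the $4m^2$ pairs, the type-I error is $(1-a')/4$ and the type-II error is $(3-a')/4$. Convexity of $f$ gives $f(\frac{1-a'}4)\le\frac{3-a'}4$, so $a'\le a$.

**Part 1, lower bound.** On $Y=\mathbb F_2^j$, let both lists consist of the laws

$$p_z(y)=2^{-j}\big(1+a(-1)^{z\cdot y}\big),\qquad z\in\mathbb F_2^j\setminus\{0\}.$$

The trade-off curve of two distinct members is the polygon with vertices

$$(0,1),\quad\big(\tfrac{1-a}4,\tfrac{3-a}4\big),\quad\big(\tfrac{3-a}4,\tfrac{1-a}4\big),\quad(1,0).$$

It lies above $f$ by convexity and symmetry.

At each $y\ne0$, a list has $2^{j-1}-1$ high values and $2^{j-1}$ low values. Match the high values of the second list with low values of the first. This gives

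$$H_\eta(Q\|P)\ge\big(\tfrac12-2^{-j}\big)\big((1+a)-\eta(1-a)\big)_+.$$

Let $j\to\infty$. At $\eta=1$ the limit is $a$. For $a<1$, the limit as a function of $\eta$ is the profile of $f_{\varepsilon,0}$ with $e^\varepsilon=(1+a)/(1-a)$.

**Part 2.** Fix a rematched pair and an output $y$. Let $t$ be the fraction of indices $z$ with $q_{\sigma_y(z)}(y)>\eta p_z(y)$, and assume $t>0$. Let $\bar q$ and $\bar p$ be the averages of $q_{\sigma_y(z)}(y)$ and $p_z(y)$ over these indices. Let $w$ be the average of all $p_z(y)$. The contribution of $y$ to $H_\eta(Q\|P)$ is $e=t(\bar q-\eta\bar p)$. Put

$$h_0=\frac1{m^2}\sum_{z,z'}\big(p_{z'}(y)-\eta p_z(y)\big)_+,\qquad h_1=\frac1{m^2}\sum_{z,z'}\big(q_{z'}(y)-\eta p_z(y)\big)_+.$$

Restricting one or both summation indices to the selected ones gives

$$h_1\ge te,\qquad h_1\ge t(\bar q-\eta w),\qquad h_0\ge t(w-\eta\bar p).$$

The last two inequalities imply $e\le h_0+h_1+t(\eta-1)w$. Multiplying by $e$ and using the first gives $e^2\le(h_0+h_1)e+(\eta-1)wh_1$. Hence

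$$e\le h_0+h_1+\sqrt{(\eta-1)wh_1}.$$

Sum over $y$. We have $\sum_yw=1$, and both $\sum_yh_0$ and $\sum_yh_1$ are at most $\delta_f(\eta)$. The Cauchy–Schwarz inequality and (1) finish the proof.

**Part 3.** If $f=f_{\varepsilon,0}$, part 2 gives $\delta_{f^\flat}(e^\varepsilon)=0$. Thus $f^\flat\ge f$, and equality follows.

Conversely, suppose $f^\flat=f$. Then $a=\delta_f(1)$, which lies in $(0,1)$ because $f$ is nontrivial. By symmetry and convexity, $\alpha+f(\alpha)$ is minimized at the fixed point of $f$. That point is therefore $\alpha_*=(1-a)/2$.

Since $a<1$, continuity forces equality in the condition of part 1. This reads $f(\alpha_*/2)=(1+\alpha_*)/2$. The convex function $f$ lies below the segment from $(0,1)$ to $(\alpha_*,\alpha_*)$ and meets it at its midpoint. So it coincides with that segment on $[0,\alpha_*]$. By symmetry, $f$ is a pure DP curve.

**Equation (2).** The upper bound is part 2. For the lower bound, put $\eta=e^\varepsilon$ and $t=\sqrt{\delta/(\eta-1)}$, with $\delta$ small enough that $t\le1/2$.

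Let $\omega$ be the product law on $\{-1,0,1\}^m$ under which each coordinate takes each of the values $\pm1$ with probability $t$. Let both lists consist of the laws

$$p_z(y)=\omega(y)\,\eta^{y_z}/Z,\qquad Z=1+t(\eta+\eta^{-1}-2)\ge1.$$

For $z\ne z'$, only outputs with $y_{z'}=1$ and $y_z=-1$ contribute to $H_\eta(p_{z'}\|p_z)$. This divergence therefore equals $t^2(\eta-1)/Z\le\delta$, so the family is pairwise $f_{\varepsilon,\delta}$-close.

At each $y$, match as many coordinates equal to $1$ in the second list as possible with coordinates equal to $-1$ in the first. By the law of large numbers, the expected matched fraction tends to $t$ as $m\to\infty$. Hence

$$\delta_{f^\flat}(\eta)\ge\frac{t(\eta-1)}Z=\frac{\sqrt{(\eta-1)\delta}}Z,$$

and $Z\to1$ as $\delta\to0$. ∎
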